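# Random-Walk Wasserstein Mechanism for Rényi Pufferfish Privacy: Sharp Orders and Optimal Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines for which orders $p$ a bound on the Euclidean $W_p$ distance between priors suffices for $(\alpha,\epsilon)$-Rényi pufferfish privacy with bounded error. The data lie in $\mathbb R^d$, and the error is the $L^r$ norm of the perturbation at the worst input. Additive noise succeeds if and only if $p>(d+r)(\alpha-1)$, even when it is tailored to a single pair of priors. We propose a non-additive mechanism, a short random walk along the transport plans, that needs only $p\ge r(\alpha-1)$ for finitely many pairs, in every dimension. No mechanism works at a lower order. We obtain the minimax error for every privacy budget and every number $k$ of pairs, up to factors independent of both. Between the two thresholds it grows as a power of $k$. In particular, a $W_\alpha$ mechanism for Rényi order $\alpha$ and finitely many pairs exists exactly when $r\le\alpha/(\alpha-1)$. None of the guarantees uses a $\delta$-approximation.

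## I. Introduction

Differential privacy calibrates noise to the largest change that one record can cause in a query [1]. In the pufferfish framework [2], a secret changes the distribution of the query, so sensitivity becomes a distance between distributions. Song et al. [3] calibrated Laplace noise to the $\infty$-Wasserstein distance, and Ding [4] showed how to compute this calibration from the Kantorovich plan. The drawback of $W_\infty$ is that an arbitrarily small mass, moved a long way, sets the noise level.

Rényi pufferfish privacy, introduced by Pierquin et al. [6] following [5], averages the privacy loss. It should therefore tolerate an averaged sensitivity. Ding, Yang and Zhang [7] argue that Rényi order $\alpha$ ought to be paired with a Wasserstein distance of the same order. They realize this pairing for Laplace noise with the ground cost $e^{|z|/b}$, and give a Gaussian analogue. Their conditions thus bound exponential moments of the displacement.

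We ask whether the pairing holds for the ordinary distance $|z|$. More generally, *which Wasserstein order does Rényi order $\alpha$ require?*

The closest result is the generalized Cauchy mechanism of [6, Corollary 4.1]. Its coordinates have densities decaying as $|z|^{-t}$, and it uses a Wasserstein order of at least $dt(\alpha-1)$. A finite $r$th moment requires $t>r+1$, hence $p>d(r+1)(\alpha-1)$. We know of no earlier lower bound on the order. Other relaxations of the $W_\infty$ calibration introduce a failure probability [8], [9], assume Gaussian-based priors [10], or change the divergence [11]. Heavy tails are used to slow the growth of per-record privacy loss in [13]. Kawamoto and Murakami [12] lift pointwise $f$-divergence bounds to $W_1$ bounds. They also move data along a coupling, but that mechanism is told which distribution produced its input. Ours sees only the data.

This paper answers the question over all mechanisms. The contributions are as follows.

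*1) Random-Walk Mechanism:* We follow Gaussian noise by a killed random walk along the transport plans. This caps the exponential cost in [7] by a polynomial of degree $r(\alpha-1)$, independent of the dimension (Theorem 1).

*2) Optimal Error:* We prove a matching lower bound for all $\epsilon>0$ and all numbers $k$ of pairs (Theorem 2). We also show that, in the worst case, additive noise does no better on one pair than on infinitely many (Theorem 3). For $\epsilon\le1$ and $W_p\le1$, the optimal errors have the following orders.

| Wasserstein order | Any mechanism, $k$ pairs | Additive noise |
|---|---|---|
| $p<r(\alpha-1)$ | $\infty$ | $\infty$ |
| $r(\alpha-1)\le p<(d+r)(\alpha-1)$ | $\epsilon^{-1/2}+\epsilon^{-1/p}\,k^{\frac{(d+r)(\alpha-1)-p}{dp}}$ | $\infty$ |
| $p=(d+r)(\alpha-1)$ | $\epsilon^{-1/2}+\epsilon^{-1/p}(1+\log k)^{\frac1{d+r}}$ | $\infty$ |
| $p>(d+r)(\alpha-1)$ | $\epsilon^{-1/2}+\epsilon^{-1/p}$ | $\epsilon^{-1/2}+\epsilon^{-1/p}$ |

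*3) Many Secret Pairs:* For $p>r(\alpha-1)$, a second walk uses no transport plan, and $k$ can be replaced by the number of distinct conditional distributions (Theorem 4).

### A. Organization

Section II states the problem and recalls the existing calibration. Section III presents the mechanisms, the lower bounds and an example. Section IV concludes. Two proofs are deferred to the appendices.

### B. Notation

Fix $d\ge1$, $\alpha\in(1,\infty)$, $p\in(0,\infty)$ and $r\in[1,\infty)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on these four parameters. For a privacy budget $\epsilon>0$, set
$$
\kappa=\frac p{\alpha-1},\qquad q=\min\{p,2\},\qquad \lambda=e^{(\alpha-1)\epsilon}-1,\qquad \beta=\lambda^{1/(\alpha-1)}.
$$
The Euclidean norm is $|\cdot|$, the first unit vector is $\mathbf e$, and $\langle z\rangle=1+2|z|$. Coordinatewise rounding is $[t]=\lfloor t+1/2\rfloor$. The image of a measure $\mu$ under a kernel $K$ is $\mu K$. The $L^r$ norm of the length of a standard Gaussian vector in $\mathbb R^d$ is $\gamma_r$.

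For finite measures let $H(\mu\|\nu)=\int(\mathrm d\mu/\mathrm d\nu)^\alpha\,\mathrm d\nu$, with value $\infty$ unless $\mu\ll\nu$. The Rényi divergence of probability measures is $D_\alpha=\frac1{\alpha-1}\log H$. We use three standard properties.

- **(H1)** $H(\mu K\|\nu K)\le H(\mu\|\nu)$ for every Markov kernel $K$.
- **(H2)** $H(\int\mu_t\,\mathrm d\pi(t)\,\|\int\nu_t\,\mathrm d\pi(t))\le\int H(\mu_t\|\nu_t)\,\mathrm d\pi(t)$ for every finite measure $\pi$.
- **(H3)** $H(\mu\|\nu)\le H(\mu\|\nu')$ whenever $\nu\ge\nu'$.

The first is data processing [14] after normalization. The second is the first applied to the map that forgets $t$. The third holds because $\alpha>1$.

## II. Preliminary

### A. System Setting and Rényi Pufferfish Privacy

The data $X\in\mathbb R^d$ have distribution $P_{X|s,\rho}$ under secret $s$ and prior belief $\rho$. Given a set $\mathbb S$ of secret pairs, the *instance* is the set of ordered pairs
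$$
\mathcal I=\{(P_{X|s_i,\rho},P_{X|s_j,\rho}) : (s_i,s_j)\in\mathbb S,\ \rho\}.
$$
Every set of pairs arises in this way, using two secrets and one prior per pair.

A *mechanism* is a Markov kernel $K$ from $X$ to $Y\in\mathbb R^d$. It may depend on $\mathcal I$, which is public. It attains $(\alpha,\epsilon)$-Rényi pufferfish privacy [6] if $D_\alpha(PK\|QK)\le\epsilon$ for all pairs, that is,
$$
H(PK\|QK)\le1+\lambda,\qquad\forall (P,Q)\in\mathcal I .
$$
We then call $K$ *private*. Its error is
$$
\operatorname{err}(K)=\sup_x\Big(\int|y-x|^rK(x,\mathrm dy)\Big)^{1/r}.
$$
This accuracy guarantee does not require the analyst to share any prior.

### B. Additive Noise and the Wasserstein Metric

A mechanism is *additive* if the law of $Y-X$ given $X=x$ does not depend on $x$. For $r=2$ its squared error is the noise power. For noise $N\sim\mathcal N(0,\sigma^2I)$ and any coupling $\pi$ of $P$ and $Q$, (H2) gives
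$$
H(PK\|QK)\le\int e^{\alpha(\alpha-1)\frac{|x-x'|^2}{2\sigma^2}}\,\mathrm d\pi(x,x'). \tag{1}
$$
This is the bound behind [7, Theorem 2]. See also [6, Theorem 4.5] and the convexity principle of [15].

We use the ordinary Wasserstein distance
$$
W_p(P,Q)=\Big(\min_\pi\int|x-x'|^p\,\mathrm d\pi(x,x')\Big)^{1/p}.
$$
For $k\in\{1,2,\dots,\infty\}$ and $\Delta>0$, the *minimax error* is
$$
E_k=\sup_{\mathcal I}\ \inf_{K\text{ private for }\mathcal I}\operatorname{err}(K).
$$
The supremum is over instances with at most $k$ pairs, each satisfying $W_p\le\Delta$. The value $k=\infty$ places no limit on the number of pairs. Restricting $K$ to additive mechanisms defines $E_k^{\rm add}$. Both quantities are proportional to $\Delta$, so all proofs take $\Delta=1$.

## III. Random-Walk Wasserstein Mechanism

The results are governed by one function. For $\kappa\ge r$ and $h>0$, let
$$
\Psi_k(h)=h^{-r}\sum_{n=1}^k\big(1+hn^{1/d}\big)^{r-\kappa}.
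$$
It is finite if and only if $k<\infty$ or $\kappa>d+r$. In that case it decreases continuously from $\infty$ to $0$, and
$$
\Psi_k(Ch)\le C^{-r}\Psi_k(h)\quad(C\ge1),\qquad \Psi_k(h)^{\alpha-1}\ge(1+h)^{-p}. \tag{2}
$$
Let $h_k$ be the root of $\Psi_k(h)=\beta$, with $h_k=\infty$ if the series diverges. By monotone convergence, $h_k\uparrow h_\infty$. Define
$$
R_k=h_k+\epsilon^{-1/2}\,\mathbf 1\{\epsilon\le1\}.
$$

### A. Walking Along the Transport Plans

Additive noise must cover, at every input, each displacement that occurs anywhere in a transport plan. A general mechanism only has to cover the displacements that start at the current input. After such a jump, it must also imitate what the mechanism would have done at the destination, including further jumps. This leads to a random walk.

Call $J:\mathbb Z^d\times\mathbb Z^d\to[0,\infty)$ *admissible* if
$$
\sum_vJ(u,v)\langle v-u\rangle^r\le2^{-r},\qquad\forall u. \tag{3}
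$$
Its row sums are then at most $2^{-r}$. Given $\sigma,h>0$, the *random-walk mechanism* has three steps.

1. Draw $N\sim\mathcal N(0,\sigma^2I)$ and start at the lattice point $[(X+N)/h]$.
2. From the current point $u$, jump to $v$ with probability $J(u,v)$, or stop with the remaining probability. Repeat until the walk stops.
3. Release $h$ times the final point.

Let $G(u,\cdot)$ be the law of the final point of a walk started at $u$.

**Lemma 1.** *If $J$ is admissible, then $G$ is a Markov kernel, $G\ge JG$, and*
$$
\operatorname{err}(K)\le\gamma_r\sigma+\tfrac12(\sqrt d+1)h. \tag{4}
$$
*Moreover, all finite measures $\mu,\nu$ on $\mathbb Z^d$ satisfy*
$$
H(\mu G\|\nu G)\le H(\mu\|\nu J). \tag{5}
$$

*Proof:* The walk makes at least $n$ jumps with probability at most $2^{-rn}$, so it stops almost surely. Conditioning on the first step gives the usual equation for a killed chain,
$$
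G(u,\cdot)=\Big(1-\sum_vJ(u,v)\Big)\delta_u+\sum_vJ(u,v)G(v,\cdot).
$$
Hence $G\ge JG$. By (H3) and (H1),
$$
H(\mu G\|\nu G)\le H(\mu G\|\nu JG)\le H(\mu\|\nu J).
$$

Let $\xi_n$ be the $n$th jump, taken to be zero if it does not occur. Since $|z|\le\langle z\rangle/2$, (3) gives $\mathbb E|\xi_n|^r\le2^{-r(n-1)}4^{-r}$. By Minkowski's inequality, the total displacement has $L^r$ norm at most $\sum_{n\ge1}2^{-n-1}=1/2$. Rounding contributes at most $\sqrt d/2$ lattice units, and $N$ contributes $\gamma_r\sigma$. This proves (4). ∎

**Theorem 1.** *Let $\kappa\ge r$ and $\Psi_k(h)<\infty$, and let $\mathcal I$ have at most $k$ pairs. Define*
$$
c(z)=\min\Big\{e^{\alpha(\alpha-1)\frac{|z|^2}{2\sigma^2}},\ \big(2^r\Psi_k(h)\big)^{\alpha-1}\big(1+3\sqrt d\,h+2|z|\big)^p\Big\}.
$$
*Suppose that each pair in $\mathcal I$ has a coupling $\pi$ with*
$$
\int c(x-x')\,\mathrm d\pi(x,x')\le e^{(\alpha-1)\epsilon}. \tag{6}
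$$
*Then a random-walk mechanism attains $(\alpha,\epsilon)$-Rényi pufferfish privacy with error at most (4). For $k=\infty$, an additive mechanism does so too.*

*Proof:* Let $F$ be the set of $(x,x')$ at which the second term in $c(x-x')$ is the smaller one. For each pair, with its coupling $\pi$, put
$$
\omega(u,v)=\int_F\Pr\big([(x'+N)/h]=u,\ [(x+N)/h]=v\big)\,\mathrm d\pi(x,x').
$$
Its marginals are $\nu(u)=\sum_v\omega(u,v)$ and $\mu(v)=\sum_u\omega(u,v)$.

If $k<\infty$, let $M(u,v)$ be the maximum of $\omega(u,v)/\nu(u)$ over the pairs, with $0/0=0$. If $k=\infty$, let $M\equiv1$. In both cases $0\le M\le1$ and $\sum_vM(u,v)\le k$. Define
$$
J(u,v)=\phi(v-u)M(u,v),\qquad\phi(z)=\frac{(1+h\langle z\rangle)^{-\kappa}}{2^r\Psi_k(h)}.
$$

*Admissibility.* List $\mathbb Z^d$ as $z_1,z_2,\dots$ by nondecreasing norm. The first $n$ points lie in $[-|z_n|,|z_n|]^d$, so $n^{1/d}\le\langle z_n\rangle$. Since $\kappa\ge r$,
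$$
\sum_vJ(u,v)\langle v-u\rangle^r\le\frac{h^{-r}}{2^r\Psi_k(h)}\sum_{n\ge1}M(u,u+z_n)(1+hn^{1/d})^{r-\kappa}\le2^{-r}.
$$
The last step holds because weights in $[0,1]$ with total at most $k$ give the largest sum when placed on the $k$ largest terms.

*Privacy.* Fix a pair. Split $PK=\int K(x,\cdot)\,\mathrm d\pi$ and $QK=\int K(x',\cdot)\,\mathrm d\pi$ over $F$ and its complement. By (H2), the two contributions to $H$ can be bounded separately.

The complement contributes at most $\int_{F^c}c\,\mathrm d\pi$, as in (1), because $K$ post-processes $X+N$. The parts over $F$ are $\mu G$ and $\nu G$, up to scaling the lattice by $h$. By construction,
$$
\nu J(v)\ge\sum_u\omega(u,v)\phi(v-u).
$$
Therefore (5), (H3) and (H2) give
$$
H(\mu G\|\nu G)\le\sum_{u,v}\omega(u,v)\,\phi(v-u)^{1-\alpha}\le\int_Fc\,\mathrm d\pi .
$$
Here we used $\kappa(\alpha-1)=p$ and $h|v-u|\le|x-x'|+\sqrt d\,h$. Now (6) gives privacy.

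*Additivity.* For $k=\infty$, the kernel $J$ is translation invariant and independent of $\mathcal I$. We apply subtractive dithering [18]. Draw $\zeta$ uniformly from $[0,1)^d$, run the mechanism on $X+h\zeta$, and subtract $h\zeta$ from the output.

Condition (6) is translation invariant, so each value of $\zeta$ gives a private mechanism satisfying (4). The mixture is private by (H2). Its rounding error is uniform on a cube whatever $X+N$ is, and the walk's displacement is independent of its starting point. Hence it is additive. ∎

*1) Calibration of $h$ and $\sigma$:* Suppose $\int|x-x'|^p\,\mathrm d\pi\le1$, and take $\sigma=h$. Put
$$
\Lambda_k(h)=\Psi_k(h)^{\alpha-1}+(1+h)^{-2}.
$$
By (2), $(1+h)^{-q}\le\Lambda_k(h)$. We claim that
$$
\int c\,\mathrm d\pi-1\lesssim\Lambda_k(h). \tag{7}
$$
If $h\le1$, the second term of $c$ gives $\int c\,\mathrm d\pi\lesssim\Psi_k(h)^{\alpha-1}$. If $h>1$, then $c(z)-1\lesssim(|z|/h)^q$ for $|z|\le h$, and $c(z)\lesssim\Psi_k(h)^{\alpha-1}|z|^p$ for $|z|>h$. Integrating, with $\int|x-x'|^q\,\mathrm d\pi\le1$, proves (7).

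Next,
$$
\Lambda_k(CR_k)/\lambda\to0\quad\text{as }C\to\infty,\text{ uniformly in }k\text{ and }\epsilon. \tag{8}
$$
To see this, let $h=CR_k$. By (2), $\Psi_k(h)^{\alpha-1}\le C^{-r(\alpha-1)}\lambda$. If $\epsilon\le1$, then $(1+h)^{-2}\le C^{-2}\epsilon\lesssim C^{-2}\lambda$. If $\epsilon>1$, then $\lambda\ge\alpha-1$, and (2) gives
$$
(1+h)^{-2}\le(1+h)^{-q}\le\big(C^{-r(\alpha-1)}\lambda\big)^{q/p}\lesssim C^{-r(\alpha-1)q/p}\lambda .
$$

Thus $\sigma=h=CR_k$ satisfies (6) for a constant $C$. Consequently,
$$
E_k\lesssim\Delta R_k,\qquad E_\infty^{\rm add}\lesssim\Delta R_\infty. \tag{9}
$$

*2) Comparison:* The cost $c$ never exceeds the cost in (1). Any $\sigma$ allowed by [7, Theorem 2] is therefore allowed in Theorem 1, and letting $h\to0$ recovers the Gaussian error.

Under the stronger assumption $W_\infty\le\Delta$, the Gaussian mechanism of [6, Corollary 3.1] has error $\gamma_r\Delta\sqrt{\alpha/(2\epsilon)}$. At high privacy, a finite order gives the same leading constant.

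**Corollary 1 (High Privacy).** *Let $p>2$ and $\kappa\ge r$. Fix $k$, with $\kappa>d+r$ if $k=\infty$. As $\epsilon\to0$,*
$$
E_k\le(1+o(1))\,\gamma_r\Delta\sqrt{\alpha/(2\epsilon)}.
$$

*Proof:* Take $h=\sigma^\theta$ with $2/p<\theta<1$, and let $\sigma\to\infty$. Uniformly for $|z|\le h$,
$$
c(z)\le1+(1+o(1))\,\alpha(\alpha-1)|z|^2/(2\sigma^2).
$$
For $|z|>h$, we have $c(z)=O(h^{-p})|z|^p=o(\sigma^{-2})|z|^p$, because $\Psi_k(h)=O(h^{-\kappa})$. So $\int c\,\mathrm d\pi\le1+(1+o(1))\alpha(\alpha-1)/(2\sigma^2)$. Hence (6) holds for some $\sigma^2=(1+o(1))\alpha/(2\epsilon)$, and (4) applies with $h=o(\sigma)$. ∎

### B. Optimal Error

**Theorem 2.** *For all $\epsilon>0$ and $k\in\{1,2,\dots,\infty\}$:*

*(a) if $p<r(\alpha-1)$, then $E_k=\infty$;*

*(b) if $p\ge r(\alpha-1)$, then $E_k\asymp\Delta R_k$.*

The lower bound is a packing argument in the style of Hardt and Talwar [16]. Each packed point is given the largest probability that the $W_p$ constraint permits.

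**Lemma 2.** *Let $h>0$ and $k<\infty$. Let $z_1,\dots,z_k\in\mathbb R^d$ have mutual distances at least $h$ and norms at least $\max\{1,h\}$. Put $T=\sum_n|z_n|^{r-\kappa}$. Then*
$$
\min\{E_k,E_1^{\rm add}\}\gtrsim\Delta\min\{h,(T/\beta)^{1/r}\}.
$$

*Proof:* Set $w_n=|z_n|^{-p}\le1$ and $t_n=|z_n|^{r-\kappa}/T$. Let $B_n$ be the open ball of radius $h/2$ about $z_n$. These balls are disjoint, and $|y|\ge|z_n|/2$ on $B_n$. Choose $a\in\mathbb R^d$ so far away that $L=|a|-\max_n|z_n|-h$ is positive and
$$
L^{-r}\sum_n\frac{|z_n|^r}{t_nw_n}\le1 .
$$
Define
$$
P_n=w_n\delta_{z_n}+(1-w_n)\delta_a,\qquad Q_n=w_n\delta_0+(1-w_n)\delta_a .
$$
Then $W_p(P_n,Q_n)\le1$.

Fix a constant $\theta>0$ with $(2\theta)^r\le1/2$ and $(2(3\theta)^r)^{1-\alpha}\ge2\alpha$. In each of the two cases below, it suffices to show that a private mechanism with error $\tau\le\theta h$ has $\tau^r\gtrsim T/\beta$.

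We use the nonnegative function $f(t)=t^\alpha-1-\alpha(t-1)$. For probability measures $\mu,\nu$ and disjoint sets $B$, (H1) gives
$$
H(\mu\|\nu)-1\ge\sum_B\nu(B)f\Big(\frac{\mu(B)}{\nu(B)}\Big)\ge\sum_B\mu(B)\Big(\Big(\frac{\mu(B)}{\nu(B)}\Big)^{\alpha-1}-\alpha\Big). \tag{10}
$$

*General mechanisms.* Take the instance $\{(P_n,Q_n)\}_{n\le k}$, and write $Q_nK(B_n)=w_ng_n$. Markov's inequality gives $P_nK(B_n)\ge w_n/2$ and
$$
g_n\le K(0,B_n)+\frac{(\tau/L)^r}{t_nw_n}. \tag{11}
$$
Summing over the disjoint balls,
$$
\sum_ng_n|z_n|^r\le(2\tau)^r+\tau^r\le(3\tau)^r. \tag{12}
$$
In particular $g_n\le(3\theta)^r$, so $(2g_n)^{1-\alpha}\ge2\alpha$. Applying (10) to the set $B_n$ yields
$$
\lambda\ge\tfrac14w_n(2g_n)^{1-\alpha}=\tfrac14\big(2g_n|z_n|^\kappa\big)^{1-\alpha}.
$$
Thus $g_n\gtrsim|z_n|^{-\kappa}/\beta$, and (12) gives $\tau^r\gtrsim T/\beta$.

*Additive mechanisms.* Translate $P_n$ and $Q_n$ by $2na$, and mix them with weights $t_n$. This gives one pair $(P,Q)$ with $W_p(P,Q)\le1$. The balls $B_n'=2na+B_n$ are disjoint, and $PK(B_n')\ge t_nw_n/2$.

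Write $QK(B_n')=t_nw_ng_n$. By additivity, $K(2na,B_n')=K(0,B_n)$. Every other atom of $Q$ is at distance at least $L$ from $B_n'$. Hence (11) and (12) hold again. Apply (10) to all the $B_n'$, and then Jensen's inequality:
$$
\lambda\ge\tfrac14\sum_nt_n\big(2g_n|z_n|^\kappa\big)^{1-\alpha}\ge\tfrac14\Big(\frac2T\sum_ng_n|z_n|^r\Big)^{1-\alpha}\ge\tfrac14\Big(\frac{2(3\tau)^r}T\Big)^{1-\alpha}.
$$
Again $\tau^r\gtrsim T/\beta$. ∎

*Proof of Theorem 2:* For (a), use one point of norm $h$ in Lemma 2 and let $h\to\infty$. Then $T=h^{r-\kappa}\to\infty$.

For (b), the upper bound is (9). For the lower bound, first let $k<\infty$ and $h=h_k$. List $\{0,1,2,\dots\}^d$ as $y_1,y_2,\dots$ by nondecreasing maximum norm, so that $|y_n|_\infty<n^{1/d}$. The points $z_n=(1+h)\mathbf e+hy_n$ satisfy the hypotheses of Lemma 2, and $|z_n|\lesssim1+hn^{1/d}$. Hence $T\gtrsim h^r\Psi_k(h)=\beta h^r$, and
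$$
\min\{E_k,E_1^{\rm add}\}\gtrsim h_k. \tag{13}
$$
Letting $k\to\infty$ extends (13) to $k=\infty$.

It remains to show $E_1\gtrsim\epsilon^{-1/2}$ for $\epsilon\le1$. If $\epsilon>1/4$, this follows from (13), since $h_1\asymp1$.

Otherwise let $n=\lfloor\epsilon^{-1/2}/2\rfloor\ge\epsilon^{-1/2}/4$. Take $Q$ uniform on $\{0,\mathbf e,\dots,(n-1)\mathbf e\}$, and let $P$ be its translate by $\mathbf e$. Then $W_p(P,Q)\le1$ and $P-Q=(\delta_{n\mathbf e}-\delta_0)/n$. Suppose $\operatorname{err}(K)\le n/8$. By Markov's inequality, $PK$ and $QK$ differ by at least $1/(2n)$ on the half-space $\{y\cdot\mathbf e\ge n/2\}$. Pinsker's inequality then gives
$$
D_\alpha(PK\|QK)\ge D_1(PK\|QK)\ge1/(2n^2)>\epsilon .
$$
So every private mechanism has error greater than $n/8$. ∎

*1) Closed-Form Solution:* For $t\ge1$, let
$$
A(t)=\begin{cases}t^{(d+r-\kappa)/d},&r\le\kappa<d+r,\\ 1+\log t,&\kappa=d+r,\\ 1,&\kappa>d+r.\end{cases}
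$$

**Corollary 2 (Explicit Rates).** *Let $\kappa\ge r$. If $\epsilon\le1$, then*
$$
E_k\asymp\Delta\big(\epsilon^{-1/2}+\epsilon^{-1/p}A(k)^{1/\kappa}\big).
$$
*If $\epsilon>1$ and $t=ke^{-\epsilon d/(d+r)}$, then*
$$
E_k\asymp\Delta\,e^{-\epsilon/(d+r)}\cdot\begin{cases}t^{1/r},&t\le1,\\ A(t)^{1/\kappa},&t\ge1.\end{cases}
$$

The proof is in Appendix A. For $d=1$, the factor $e^{-\epsilon/(1+r)}$ agrees with the low-privacy rates of the staircase mechanism for $r=1,2$ [17]. For fixed finite $k$ and large $\epsilon$, the error has the smaller order $\Delta(ke^{-\epsilon})^{1/r}$.

**Remark 1 (Symmetric Pairs).** Requiring both orders of every pair does not change the rates. It at most doubles $k$, and $\Psi_{2k}\le2\Psi_k$ together with (2) gives $h_{2k}\le2^{1/r}h_k$.

### C. Additive Noise

**Theorem 3.** *For all $\epsilon>0$ and $k\ge1$, $E_k^{\rm add}\asymp E_\infty$. In particular, $E_k^{\rm add}$ is finite if and only if $p>(d+r)(\alpha-1)$.*

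*Proof:* If $\kappa<r$, both sides are infinite by Theorem 2(a). Otherwise, (13) gives $E_1^{\rm add}\gtrsim h_\infty$. For $\epsilon\le1$, we also have $E_1^{\rm add}\ge E_1\gtrsim\epsilon^{-1/2}$. Together with (9),
$$
R_\infty\lesssim E_1^{\rm add}\le E_k^{\rm add}\le E_\infty^{\rm add}\lesssim R_\infty .
$$
Finally, $E_\infty\asymp R_\infty$ by Theorem 2, and $R_\infty<\infty$ exactly when $\kappa>d+r$. ∎

For $d=1$, the threshold of the Cauchy mechanism in [6] is therefore optimal among additive mechanisms. For $d\ge2$, Theorem 3 lowers it from $d(r+1)(\alpha-1)$ to $(d+r)(\alpha-1)$. In the range $r\le\kappa\le d+r$, the random walk beats every noise distribution by an unbounded factor, already for a single pair.

*1) $\alpha$-Wasserstein Mechanism Interpretation:* When $p=\alpha$, the parameter $\kappa$ is the Hölder conjugate of $\alpha$. Theorems 2 and 3 then settle the pairing proposed in [7] for the Euclidean ground distance.

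**Corollary 3 (Matched Orders).** *Let $p=\alpha$ and $k<\infty$. Then*
$$
E_k<\infty\iff r\le\frac\alpha{\alpha-1},\qquad\qquad E_k^{\rm add}<\infty\iff d+r<\frac\alpha{\alpha-1}.
$$

So a $W_\alpha$ bound always suffices for bounded mean absolute error. It suffices for bounded mean squared error exactly when $\alpha\le2$. Additive noise of bounded power requires $\alpha<1+1/(d+1)$.

### D. Many Secret Pairs

Protecting all pairs among $m$ secrets gives $k=m(m-1)$. Above the lowest admissible order, the error depends on $m$ instead.

**Theorem 4.** *Let $p>r(\alpha-1)$, and let $P_1,\dots,P_m$ be distributions on $\mathbb R^d$. There is a random-walk mechanism with $\operatorname{err}(K)\lesssim\Delta R_m$ such that*
$$
D_\alpha(P_jK\|QK)\le\epsilon
$$
*for every $j$ and every distribution $Q$ with $W_p(P_j,Q)\le\Delta$.*

The proof is in Appendix B. The walk is built from the masses of dyadic cubes, so no transport plan is computed. The bound is optimal by Theorem 2 with $k=m$.

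### E. Example

Take $d=1$ and $\alpha=p=r=2$. For $L>1$ and $a<0$, let
$$
P=L^{-2}\delta_L+(1-L^{-2})\delta_a,\qquad Q=L^{-2}\delta_0+(1-L^{-2})\delta_a,
$$
and protect both orders of the pair. Here $W_2=1$ and $W_\infty=L$. The Laplace and Gaussian conditions of [7, Theorems 1 and 2] become
$$
b\ge\frac{2L}{\log(1+\lambda L^2)},\qquad\sigma^2\ge\frac{L^2}{\log(1+\lambda L^2)}.
$$
Both noise powers diverge as $L\to\infty$. The Cauchy mechanism of [6] at order $p=2$ has infinite variance. For $\epsilon\le1$, the random-walk mechanism has mean squared error $O(1/\epsilon)$ at every input, uniformly in $L$ and $a$.

## IV. Conclusion

We determined the Wasserstein order needed for $(\alpha,\epsilon)$-Rényi pufferfish privacy with bounded $L^r$ error. For finitely many pairs the least order is $r(\alpha-1)$. For additive noise, or an unrestricted family of pairs, the order must exceed $(d+r)(\alpha-1)$. A killed random walk attains the minimax error up to constants for every budget and number of pairs. Two questions remain open.

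*1) Dependence on the Dimension:* The thresholds and exponents are exact for every $d$, but the constants in Theorem 2 depend on $d$ and have not been optimized.

*2) Many Secrets at the Lowest Order:* Theorem 4 excludes $p=r(\alpha-1)$. At that order and fixed $\epsilon$, Theorem 2 places the worst-case error for $m$ distributions between orders $m^{1/r}$ and $m^{2/r}$. We have not determined the exact order in $m$.

## Appendix A: Proof of Corollary 2

The case $k=\infty$ follows by taking limits, so let $k<\infty$. By (2), any $h$ with $\Psi_k(h)\asymp\beta$ satisfies $h\asymp h_k$. Splitting the sum at $n=h^{-d}$ and comparing with an integral gives
$$
\Psi_k(h)\asymp\begin{cases}kh^{-r},&kh^d\le1,\\ h^{-d-r}A(kh^d),&kh^d\ge1,\ h\le1,\\ h^{-\kappa}A(k),&h\ge1.\end{cases} \tag{14}
$$

If $\epsilon\le1$, then $\beta\asymp\epsilon^{1/(\alpha-1)}$. The choice $h=\epsilon^{-1/p}A(k)^{1/\kappa}\ge1$ gives $\Psi_k(h)\asymp\beta$.

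If $\epsilon>1$, then $\beta\asymp e^\epsilon$. For $t\le1$, take $h=e^{-\epsilon/(d+r)}t^{1/r}$. Then $kh^d\le1$ and $kh^{-r}=e^\epsilon$.

For $t\ge1$, take $h=e^{-\epsilon/(d+r)}A(t)^{1/\kappa}$, so that $kh^d=tA(t)^{d/\kappa}\ge1$. There are three cases.

- If $\kappa<d+r$, the last two lines of (14) coincide and equal $e^\epsilon$.
- If $\kappa>d+r$, then $h\le1$ and the second line equals $e^\epsilon$.
- Let $\kappa=d+r$. If $h\le1$, use $A(kh^d)\asymp A(t)$. If $h>1$, then $A(t)>e^\epsilon$, so $A(k)=A(t)+\epsilon d/(d+r)\asymp A(t)$. Either way, $\Psi_k(h)\asymp h^{-\kappa}A(t)=e^\epsilon$.

Theorem 2 now gives the stated rates. ∎

## Appendix B: Proof of Theorem 4

Dyadic partitions are a standard tool for estimating Wasserstein distances; see, for example, [19]. Here they replace the transport plan. Take $\sigma=h$, and let $\mu_j$ be the law of $[(X+N)/h]$ for $X\sim P_j$.

*Construction.* For $\ell\ge0$, partition $\mathbb Z^d$ into dyadic cubes of side $2^\ell$. Let $B_\ell(v)$ be the cube containing $v$. For a cube $B$, let $B^*$ be the union of $B$ and its $3^d-1$ neighbors. With $0/0=0$, define
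$$
M_\ell(u,v)=\mathbf 1\{u\in B_\ell(v)^*\}\max_j\frac{\mu_j(v)}{\mu_j(B_\ell(v))},\qquad J=c_0\sum_{\ell\ge0}\phi_\ell M_\ell,
$$
where $\phi_0=1$ and $\phi_\ell=(1+h2^\ell)^{-\kappa}/\Psi_m(h)$ for $\ell\ge1$.

The row sums of $M_\ell$ are at most $3^d\min\{m,2^{\ell d}\}$, and $\langle v-u\rangle\lesssim2^\ell$ on its support. Moreover,
$$
\sum_{\ell\ge0}\frac{\min\{m,2^{\ell d}\}\,2^{\ell r}}{(1+h2^\ell)^{\kappa}}=h^{-r}\sum_{n=1}^m\ \sum_{\ell:\,2^\ell\ge n^{1/d}}\frac{(h2^\ell)^r}{(1+h2^\ell)^\kappa}\lesssim\Psi_m(h).
$$
The last step uses $0<r<\kappa$: summing geometric series bounds the inner sum by a constant times $(1+hn^{1/d})^{r-\kappa}$. Hence $J$ is admissible for a small constant $c_0\in(0,1)$, and $\operatorname{err}(K)\lesssim h$ by Lemma 1.

*Good cubes.* Fix $j$ and $Q$. Couple $X\sim P_j$ and $X'\sim Q$ so that $Z=X-X'$ has $\mathbb E|Z|^p\le1$. Let
$$
V=[(X+N)/h]\sim\mu=\mu_j,\qquad U=[(X'+N)/h]\sim\nu .
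$$
Call a cube $B$ *good* if $\nu(B^*)\ge\mu(B)/2$. If a cube $B$ of side $2^\ell$ is not good, then
$$
\Pr(V\in B,\ U\notin B^*)\ge\mu(B)-\nu(B^*)\ge\mu(B)/2 .
$$
On this event $|V-U|_\infty>2^\ell$. Rounding is monotone and commutes with integer shifts, so this forces $|Z|>h2^\ell$.

Let $\ell(v)$ be the least $\ell$ for which $B_\ell(v)$ is good. Summing over the cubes that are not good gives
$$
\mu\{v:\ell(v)>\ell\}\le2\Pr(|Z|>h2^\ell). \tag{15}
$$
In particular, $\ell(v)$ is finite $\mu$-almost surely. By the definition of $J$,
$$
\nu J(v)\ge\tfrac12c_0\,\phi_{\ell(v)}\,\mu(v). \tag{16}
$$

*Divergence.* Write $\mu=\mu'+\mu''$, where $\mu'$ is the restriction to $\{\ell(v)=0\}$. By (16) and $G\ge JG$, we have $\mu'G\le(2/c_0)\,\nu G$. By (5), (16) and (15),
$$
\begin{aligned}
H(\mu''G\|\nu G)&\lesssim\Psi_m(h)^{\alpha-1}\sum_{\ell\ge1}\mu\{\ell(v)=\ell\}(1+h2^\ell)^p\\
&\lesssim\Psi_m(h)^{\alpha-1}\Big(1+\sum_{\ell\ge1}(h2^\ell)^p\Pr(|Z|>h2^{\ell-1})\Big)\\
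&\lesssim\Psi_m(h)^{\alpha-1}\big(1+\mathbb E|Z|^p\big)\lesssim\Lambda_m(h).
\end{aligned}
$$

Let $t$ and $t''$ be the densities of $\mu G$ and $\mu''G$ with respect to $\nu G$. Then $t\le2/c_0+t''$. Recall $f(t)=t^\alpha-1-\alpha(t-1)$.

- If $t\le4/c_0$, then $f(t)\lesssim(\sqrt t-1)^2$, because $f$ is continuous and has a double zero at $1$.
- If $t>4/c_0$, then $f(t)\le t^\alpha\le(2t'')^\alpha$.

Therefore
$$
H(\mu G\|\nu G)-1=\int f(t)\,\mathrm d(\nu G)\lesssim\int(\sqrt t-1)^2\,\mathrm d(\nu G)+\Lambda_m(h).
$$
The remaining integral is a squared Hellinger distance. By data processing and joint convexity, it is at most the average of its value for two Gaussians at distance $|Z|$, namely
$$
2\,\mathbb E\big[1-e^{-|Z|^2/(8h^2)}\big]\le2\,\mathbb E\min\{1,(|Z|/h)^q\}\lesssim(1+h)^{-q}\le\Lambda_m(h).
$$
So $H(P_jK\|QK)-1\lesssim\Lambda_m(h)$. By (8), taking $h=CR_m$ for a large constant $C$ makes the left side at most $\lambda$. ∎
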